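# Trading validated for misclassified responses in sparse binary regression with Gaussian covariates and proportional errors

Claude

*Autonomous unpublished manuscript*

## Abstract

When a binary response is misclassified with unknown covariate-dependent probabilities, the accuracy of a correction is usually limited by the size of the validation subsample. We show that this changes if the ratio of the two error probabilities is a known constant, even when the probabilities have no smoothness. We consider $s$-sparse logistic or probit regression with $p$ well-conditioned Gaussian covariates, a bounded intercept, a slope vector with length of order one, and error probabilities whose sum stays below one by a fixed margin. With $n$ subjects, $n_v$ validated responses and $k=s\log(ep/s)\le n$, the minimax error for the direction of the slope vector is of order $\min\{(k/n)^{1/3},k^{1/2}(nn_v)^{-1/4}\}$ under random validation. Under the best adaptive validation it is of order $\min\{(k/n)^{1/3},k^{1/2}n^{-1/3}n_v^{-1/6}\}$. For $s=O(\log p)$, the same expressions with $k=\log p$ give the thresholds for variable selection. We prove an oracle property for fixed $s$ under growth conditions. Under random validation, an unknown constant ratio adds a dimension-free term $n_v^{-1/2}$, up to logarithms. The estimators use exhaustive search.

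## 1 Introduction

Variable selection with accurately measured responses is well understood. Penalized methods produce sparse fits (Tibshirani, 1996) and can have the oracle property (Fan and Li, 2001). Finding a few effects of size $\tau$ among $p$ covariates takes on the order of $\tau^{-2}\log p$ observations (Wainwright, 2009).

Misclassified responses complicate this picture (Yi, 2017, Chapter 8). Constant error probabilities can be built into the likelihood (Hausman et al., 1998; Song et al., 2020). When they depend on the covariates in an unknown way, the usual remedy is to validate $n_v$ of the $n$ responses (Pepe, 1992; Robins et al., 1994). Guo, Yi and Wang (2026) combined this remedy with variable selection. They assumed $n_v/n\to\delta>0$, and the covariance of their semiparametric estimator contains a term of order $(1-\delta)^2/n_v$.

Related work also finds the validated responses to be a bottleneck. In regular problems, surrogates (Kallus and Mao, 2025) and optimized validation designs (Lotspeich et al., 2021) reduce variances by constant factors. For nonparametric regression with pseudo-labels, the minimax rate of Su et al. (2026) contains a term that depends only on the labeled sample size.

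Every simulation setting of Guo, Yi and Wang has equal false positive and false negative probabilities, a feature that their estimators do not use. Such errors preserve the Bayes classifier (Menon et al., 2018). The active variables can therefore be sought without validation by maximum score estimation (Manski, 1975), though only at a cube-root rate (Kim and Pollard, 1990; Mukherjee et al., 2021). Faster rates are available under smoothness assumptions (Horowitz, 1992; Feng et al., 2022). This suggests a question that, to our knowledge, has not been studied: *if the two error probabilities are proportional but otherwise unknown, how many responses must be validated to select variables, and which ones?*

We answer it for sparse logistic and probit models with Gaussian covariates, under the boundedness conditions of Section 2. The active set depends only on the direction of the slope vector. For $k=s\log(ep/s)\le n$, we obtain the following minimax rates for that direction.

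| Ratio of error probabilities | Random validation | Adaptive validation |
|---|---|---|
| Known constant | $(k/n)^{1/3}\wedge k^{1/2}(nn_v)^{-1/4}$ | $(k/n)^{1/3}\wedge k^{1/2}n^{-1/3}n_v^{-1/6}$ |
| Unknown constant ($n_v\ge2$) | the rate above plus $n_v^{-1/2}$, up to logarithms | not determined here |
| Unrestricted ($n_v\ge k$) | $(k/n_v)^{1/2}$ | $(k/n_v)^{1/2}$, up to a logarithm |

With a known ratio, the two samples together can be polynomially more informative than either alone. Take $p$ fixed and $n_v=n^{1/2}$. The validated subjects give the rate $n^{-1/4}$ and the surrogates give $n^{-1/3}$. Together they give $n^{-3/8}$, and choosing whom to validate gives $n^{-5/12}$.

Section 2 sets out the model. Section 3 treats estimation, selection and inference with a known ratio. Section 4 removes that knowledge, and Section 5 discusses limitations. The proofs are in the Supplementary Material that follows.

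## 2 Notation and model setup

Let $Y\in\{0,1\}$ be the response, $Y^*$ its surrogate and $Z\in\mathbb R^p$ the covariates. For $\mu(z)=P(Y=1\mid Z=z)$, assume
$$g\{\mu(z)\}=\beta_0^*+z^{\mathrm T}\beta ,$$
and write $G=g^{-1}$. Define
$$\gamma_{01}(z)=P(Y^*=1\mid Y=0,Z=z),\qquad \gamma_{10}(z)=P(Y^*=0\mid Y=1,Z=z),$$
and $\rho=1-\gamma_{01}-\gamma_{10}$. Then $\mu^*(z)=P(Y^*=1\mid Z=z)=\gamma_{01}(z)+\rho(z)\mu(z)$.

Fix $L\ge4$ and $2\le s\le p$, and let $\|\cdot\|$ be the Euclidean norm. Let $\mathcal P$ be the class of laws satisfying the following conditions.

* **(C1)** The known link $g$ is logit or probit, and $Z\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is unknown and has eigenvalues in $[1/L,L]$.
* **(C2)** $|\beta_0^*|\le L$, $1/L\le\|\beta\|\le L$, and $\beta$ has at most $s$ nonzero entries.
* **(C3)** $\gamma_{01}$ and $\gamma_{10}$ are measurable, and $\rho\ge1/L$.

For $\pi\in[1/L,1-1/L]$, put
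$$\zeta(z)=(1-\pi)\gamma_{01}(z)-\pi\gamma_{10}(z),\qquad \eta=\sup_z|\zeta(z)| .$$
The class $\mathcal P_\pi\subset\mathcal P$ of *proportional misclassification* is defined by $\zeta\equiv0$. Equivalently,
$$\gamma_{01}=\pi(1-\rho),\qquad\gamma_{10}=(1-\pi)(1-\rho).\tag{1}$$
This describes a rater who determines the true status with probability $\rho(z)$ and otherwise reports 1 with probability $\pi$. Symmetric errors correspond to $\pi=1/2$. Constant positive error probabilities also have the form (1).

We observe $(Y_i^*,Z_i)$ for a set $\mathcal M$ of $n$ independent subjects, and $Y_i$ for a subset $\mathcal V$. Let $0\le n_v\le n$. Under *random validation*, $\mathcal V$ has size $n_v$ and is independent of the data. Under *adaptive validation*, the analyst sees the main study and then validates up to $n_v$ subjects in turn. Each choice may be randomized and may depend on everything already observed.

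Our targets are the direction $\phi=\beta/\|\beta\|$ and its support $S$. The true values of $\beta$ and $\phi$ are written $\beta_0$ and $\phi_0$, and likewise for later parameters. For $\mathcal Q\subset\mathcal P$, let
$$\mathcal R(\mathcal Q)=\inf\sup_{\mathcal Q}E\|\widehat\phi-\phi_0\| .$$
The infimum is over estimators and, in the adaptive case, over validation rules. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $L$ and may change between occurrences.

## 3 Method with a known ratio

### 3.1 Weighted score function

Let $X=(1,Z^{\mathrm T})^{\mathrm T}$, $\alpha=(\beta_0^*-g(\pi),\beta^{\mathrm T})^{\mathrm T}$ and $\theta(\alpha)=\alpha/\|\beta\|$. Define $m(t)=G\{g(\pi)+t\}-\pi$ and $M(t)=\int_0^tm(u)\,du$, so that $\mu(Z)-\pi=m(X^{\mathrm T}\alpha_0)$. Checking the two values of $Y$ gives
$$E(Y^*-\pi\mid Y,Z)=\rho(Z)(Y-\pi)+\zeta(Z).\tag{2}$$
Set $W=(Y^*-\pi)/(Y-\pi)$. On $\mathcal P_\pi$ we have $E(W\mid Y,Z)=\rho(Z)$. Hence the weighted residual
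$$W\{Y-\mu(Z)\}=(Y^*-\pi)-Wm(X^{\mathrm T}\alpha_0)\tag{3}$$
has mean zero given $Z$, whatever $\rho$ is.

The first term on the right of (3) is observed for everyone. The second requires validation, but it vanishes on the hyperplane $\{\mu=\pi\}$. Suppose that we average each term over a slab of half-width $b$ around this hyperplane. The first average has variance of order $1/(nb)$. The second has summands of size $b$, so $nb^3$ validated subjects in the slab give the same variance. Random validation supplies these if $n_v\asymp nb^2$, while adaptive validation needs only $n_v\asymp nb^3$. This calculation motivates the estimator.

### 3.2 Localized estimator

Let $\mathcal A$ be a set of candidate values of $\alpha$ obeying (C2), and let $s\le k\le n$. Put $d=2$ for random validation and $d=3$ for adaptive validation. Define
$$b=\max\{(k/n)^{1/3},(n_v/n)^{1/d}\},\qquad r=r(k)=\{k/(nb)\}^{1/2}.\tag{4}$$
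We use (4) to define $r(k)$ for every $k\in[1,n]$. Then $r\le b\le1$, and $r(k)$ is the rate in the first row of the table.

Independently of the data, split $\mathcal M$ into $\mathcal M_1$ and $\mathcal M_2$, with $|\mathcal M_2|=n_2=\lceil n/2\rceil$. If $r<b$, so that $n_v=nb^d$, also fix $\mathcal U\subset\mathcal M_2$ of size $n_u=\lceil c_0nb^2\rceil$. Under random validation, arrange that $\mathcal U\subset\mathcal V$. The constants $c_0\le1/2$ and $K$ below depend only on $L$ and are chosen in Appendix A. An $\varepsilon$-*net* is a maximal $\varepsilon$-separated subset.

**Step 1.** Let $\tilde\theta$ maximize $\sum_{i\in\mathcal M_1}(Y_i^*-\pi)I(X_i^{\mathrm T}\theta>0)$ over a Euclidean $b$-net of $\theta(\mathcal A)$. If $r=b$, return $\widehat\theta=\tilde\theta$.

**Step 2.** Put $B_i=I(|X_i^{\mathrm T}\tilde\theta|\le b)$. Under adaptive validation, validate the subjects $i\in\mathcal U$ with $B_i=1$. If there are more than $n_v$ of them, return $\widehat\theta=\tilde\theta$ instead.

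**Step 3.** Write each $v\in\mathbb R^{p+1}$ as $v_\parallel\tilde\theta+v_\perp$, with $v_\perp$ orthogonal to $\tilde\theta$, and set
$$\|v\|_b^2=b^2v_\parallel^2+\|v_\perp\|^2.$$
Let $\widehat\alpha$ minimize
$$\widehat Q(\alpha)=\frac1{n_u}\sum_{i\in\mathcal U}B_iW_iM(X_i^{\mathrm T}\alpha)-\frac1{n_2}\sum_{i\in\mathcal M_2}B_i(Y_i^*-\pi)X_i^{\mathrm T}\alpha\tag{5}$$
over an $r$-net, in the norm $\|\cdot\|_b$, of $\mathcal A_K=\{\alpha\in\mathcal A:\|\theta(\alpha)-\tilde\theta\|\le Kb\}$. Return $\widehat\theta=\theta(\widehat\alpha)$.

Let $\widehat\phi$ be the slope part of $\widehat\theta$, and $\widehat S$ its support. The error probabilities are never estimated.

**Theorem 1.** *Let $k=s\log(ep/s)\le n$, and let $\mathcal A$ contain all values allowed by (C2). Under either validation scheme, every law in $\mathcal P$ satisfies*
$$E\|\widehat\phi-\phi_0\|\le C\{r(k)+\eta\}.$$
*Moreover, $\mathcal R(\mathcal P_\pi)\asymp r(k)$.*

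**Remark 1.** The effective sample size is $nb$. Under random validation it is the geometric mean $(nn_v)^{1/2}$ once $n_v\ge(nk^2)^{1/3}$, and smaller validation samples do not improve the rate. Under adaptive validation it is $n^{2/3}n_v^{1/3}$ once $n_v\ge k$. A single batch chosen from the main study attains the optimal order over all sequential rules. The term $\eta$ bounds the effect of departures from proportionality.

**Remark 2.** Step 1 is a maximum score estimator on a grid, a device that Mukherjee et al. (2021) used to attain $(p/n)^{1/3}$. The analysis of nets follows Le Cam (1973) and Birgé (1983). Averaging the two terms of (3) over different samples is a form of the augmentation of Robins et al. (1994). Sampling near an estimated boundary is familiar from active learning (Balcan et al., 2007; Duan et al., 2026). The step specific to this problem is the localization of (3), through which validation removes the bias that smoothed maximum score methods control by smoothness assumptions.

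For variable selection, let $\mathcal P_\pi(\tau)$ contain the laws in $\mathcal P_\pi$ with $|\phi_j|\ge\tau$ for all $j\in S$.

**Theorem 2.** *Let $k=s+\log p\le n$ and $p\ge3$. Under either validation scheme:*

*(i) If $\tau\ge Cr(k)$ and $\mathcal A$ is the parameter set of $\mathcal P_\pi(\tau)$, then $P(\widehat S\ne S)\le e^{-k}$ throughout $\mathcal P_\pi(\tau)$.*

*(ii) If $\tau\le c\,r(\log p)$, then every procedure selects a wrong set with probability at least $1/3$ for some law in $\mathcal P_\pi(\tau)$.*

**Remark 3.** The two bounds have the same order when $s=O(\log p)$. In that case, let $N=\tau^{-2}\log p$, the order of the sample size needed with exact responses. If $n\ge CN/\tau$, no validation is needed. If $CN\le n\le cN/\tau$, the necessary and sufficient validation size has order
$$N^2/n\ \text{ under random validation},\qquad N^3/n^2\ \text{ under adaptive validation}.$$

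For inference, restrict $X_i$ to the intercept and $\widehat S$. For $i\in\mathcal M_2$, define
$$\psi_i(\alpha)=B_iX_i\left\{\frac{Y_i^*-\pi}{n_2}-I(i\in\mathcal U)\frac{W_im(X_i^{\mathrm T}\alpha)}{n_u}\right\},\qquad
\widehat H(\alpha)=\frac1{n_u}\sum_{i\in\mathcal U}B_iW_im'(X_i^{\mathrm T}\alpha)X_iX_i^{\mathrm T}.$$
Take one Newton step, $\check\alpha=\widehat\alpha+\widehat H(\widehat\alpha)^{-1}\sum_i\psi_i(\widehat\alpha)$, and put $\check\phi=\phi(\check\alpha)$. For a contrast $f(\alpha)=u^{\mathrm T}\phi(\alpha)$ with derivative $Df$, let
$$\widehat\sigma_u^2=\sum_{i\in\mathcal M_2}\big\{Df(\widehat\alpha)\widehat H(\widehat\alpha)^{-1}\psi_i(\widehat\alpha)\big\}^2 .$$

**Theorem 3 (Oracle Property).** *Use the procedure of Theorem 2(i) with $s$ fixed. Allow $p$, $n_v$, $\tau$ and the law in $\mathcal P_\pi(\tau)$ to vary as $n\to\infty$, subject to*
$$b\to0,\qquad k=o(nb^3),\qquad k^2=o(nb),\qquad \tau/r\to\infty .$$

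*(i) (Sparsity) $P(\widehat S=S)\to1$.*

*(ii) (Asymptotic normality) For unit vectors $u$ supported on $S$ with $\limsup|u^{\mathrm T}\phi_0|<1$,*
$$u^{\mathrm T}(\check\phi-\phi_0)/\widehat\sigma_u\xrightarrow{d}\mathcal N(0,1),$$
*and $nb\,\widehat\sigma_u^2$ is bounded away from zero and infinity in probability.*

**Remark 4.** By Theorem 1, $(nb)^{-1/2}$ is the optimal rate even when $S$ is known. We do not claim that the variance constant is optimal. For fixed $p$, the first three conditions reduce to $n^{1/3}\ll n_v\ll n$ under random validation and to $1\ll n_v\ll n$ under adaptive validation. Thus an arbitrarily slowly growing number of chosen validations gives a normal limit at a rate faster than the cube root.

## 4 Method with an unknown ratio

Let $\mathcal P_\cup$ be the union of the classes $\mathcal P_\pi$ over $\pi\in[1/L,1-1/L]$. To handle this class, we hold out half of the validated subjects and run the method of Section 3 on the remaining data for a grid of values of $\pi$. The held-out responses then choose among the fits. Appendix D gives the details.

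**Theorem 4.** *Let $k=s\log(ep/s)\le n$ and $n_v\ge2$.*

*(i) Under random validation,*
$$c\{r(k)+(n_v\log n)^{-1/2}\}\le\mathcal R(\mathcal P_\cup)\le C\Big\{r(k)+\Big(\frac{\log n_v}{n_v}\Big)^{1/2}\Big\}.$$

*(ii) Let $k\le n_v$. Under random validation, $\mathcal R(\mathcal P)\asymp(k/n_v)^{1/2}$. Under adaptive validation,*
$$c\Big\{\frac{k}{n_v\log(en/n_v)}\Big\}^{1/2}\le\mathcal R(\mathcal P)\le C\Big(\frac{k}{n_v}\Big)^{1/2}.$$

**Remark 5.** Part (ii) is an elementary benchmark: without a restriction on the errors, neither the main study nor the validation design yields a polynomial gain in the worst case. Part (i) shows that proportionality alone makes the required validation size independent of $p$ and $s$, provided that the main study is large enough.

## 5 Discussion

Under (C1)–(C3), knowing the ratio of the error probabilities changes the order of the validation effort needed for variable selection. It is enough to validate subjects whose risk $\mu(Z)$ is near $\pi$, since the surrogate mean there is least sensitive to the unknown reliability $\rho$. The gain concerns the direction of $\beta$, and hence its zeros, signs and relative effects. Under random validation, its length cannot be estimated faster than $n_v^{-1/2}$ (Appendix B).

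Our estimators search exponentially large sets and use $L$, $s$ and, for selection, $\tau$. We make no claim about computation or numerical performance. The selection threshold for $s\gg\log p$, the exact logarithms in Theorem 4, and the adaptive rate with an unknown ratio are not determined here.

## Supplementary Material

Uniformly in $\pi$, we have $|g(\pi)|\le L$ and $|W|\le L$. Also, $m(t)$ has the sign of $t$, with $|m(t)|\asymp|t|\wedge1$. The derivatives $m'$ and $m''$ are bounded, and $m'$ is bounded away from zero on bounded sets.

### Appendix A. Upper bounds in Theorems 1 and 2

Let $\Theta$ be the set of vectors in $\mathbb R^{p+1}$ whose slope part has unit length and whose intercept is at most $2L^2$ in absolute value. It contains every $\theta(\alpha)$ allowed by (C2). For $\theta,\theta'\in\Theta$,
$$\theta'=a\theta+w,\quad a\ge0\quad\Longrightarrow\quad\|\theta'-\theta\|\le C\|w\|,\tag{A.1}$$
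because comparing the lengths of the slope parts gives $|a-1|\le\|w\|$.

**Lemma 1.** *Fix $\theta\in\Theta$ and $0<b\le1$. Put $T=X^{\mathrm T}\theta$, and define $\|\cdot\|_b$ relative to $\theta$.*

*(a) $P(|T|\le b)\asymp b$. Given $|T|\le b$, each $X^{\mathrm T}v$ has second moment $\asymp\|v\|_b^2$ and sub-Gaussian norm at most $C\|v\|_b$.*

*(b) Let $\theta'\in\Theta$ and $R=\|\theta'-\theta\|$. Let $F$ be the event that $T$ and $X^{\mathrm T}\theta'$ differ in sign. Then $P(F)\asymp R$ and $E\{(|T|\wedge1)1_F\}\asymp R^2$.*

*Proof.* Gaussian regression gives $X^{\mathrm T}v=\kappa T+\chi+\xi$, where $\kappa,\chi$ are constants and $\xi\sim\mathcal N(0,\omega^2)$ is independent of $T$. We have $\kappa-v_\parallel=\operatorname{cov}(X^{\mathrm T}v_\perp,T)/\operatorname{var}(T)$. Hence
$$|\kappa-v_\parallel|\le C\|v_\perp\|,\qquad \chi^2+\omega^2=E\{X^{\mathrm T}(v-\kappa\theta)\}^2\asymp\|v_\perp\|^2 .$$
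The density $f_T$ of $T$ is bounded, and it is bounded below on $[-1,1]$. The conditional second moment in (a) is therefore $\asymp b^2\kappa^2+\chi^2+\omega^2\asymp\|v\|_b^2$. The sub-Gaussian norm is at most $C(b|\kappa|+|\chi|+\omega)$. This proves (a).

For the upper bounds in (b), take $v=\theta'-\theta$. Then $F\subset\{|T|\le|X^{\mathrm T}v|\}$ and $f_T(t)E(|X^{\mathrm T}v|^3\mid T=t)\le CR^3$. Thus
$$f_T(t)P(F\mid T=t)\le C\min(1,R^3/|t|^3).$$
Integrating against $1$ and $|t|$ gives both bounds.

For the lower bounds, take $v=\theta'$ and $h=\|v_\perp\|$. With probability at least $c$, the variable $\chi+\xi$ has one fixed sign and modulus at least $ch$. Since $|\kappa|\le C$, the independent event that $T$ has the opposite sign and $|\kappa T|$ is below this level has probability at least $ch$. So $P(F)\ge ch$.

If $v_\parallel\ge0$, then $R\le Ch$ by (A.1). Otherwise $\|\theta'+\theta\|\le Ch$, and the upper bound applied to $-\theta'$ gives $P(F)\ge\max(ch,1-Ch)\ge c$. In both cases $P(F)\ge cR$. Since $f_T$ is bounded, at least half of the probability of $F$ lies in $\{|T|\ge cR\}$. This proves the last bound. ∎

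**Proposition 1.** *There are $c_0,K,\lambda>0$, depending only on $L$, with the following property. Suppose that the law is in $\mathcal P$ and $\alpha_0\in\mathcal A$. Suppose also that, for each $R>0$, the members of $\mathcal A$ with $\|\theta(\alpha)-\theta_0\|\le R$ have at most $\exp(k+\lambda nbR^2)$ distinct slope supports. Then*
$$P(\|\widehat\theta-\theta_0\|>R)\le C\exp(-cnbR^2)\qquad\text{for }R\ge C(r+\eta).$$

*Proof.* **Counting net points.** The following argument will be applied to both nets. Consider an $r$-separated set in an inner-product norm, such that points within distance $R$ of the truth have $\|\theta-\theta_0\|\le CR$. A volume comparison on each support shows that the number of its points within distance $2R$ of the truth is at most
$$\exp(k+C\lambda nbR^2)(1+4R/r)^{s+1}.$$

Suppose that each point at distance $R\ge R_0$ is selected with probability at most $C\exp(-c_1nbR^2)$. Recall that $nbR^2=k(R/r)^2$ and $s\le k$. If $\lambda$ is small and $R\ge Cr$, the displayed count is at most $\exp(c_1nbR^2/2)$. Summing over the shells $[2^jR,2^{j+1}R)$, $j\ge0$, shows that
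$$P(\text{the selected point is at distance}>R)\le C\exp(-cnbR^2),\qquad R\ge\max(R_0,Cr).\tag{A.2}$$
Decreasing $\lambda$ further does not affect these constants.

**Analysis of Step 1.** Let $\Gamma(\theta)=E\{(Y^*-\pi)I(X^{\mathrm T}\theta>0)\}$ and $R=\|\theta-\theta_0\|$. By (2) and Lemma 1(b),
$$cR^2-C\eta R\le\Gamma(\theta_0)-\Gamma(\theta)\le CR^2+C\eta R .$$
Choose a net point $\theta'$ within $b$ of $\theta_0$. If $R\ge C(b+\eta)$, then $\Gamma(\theta')-\Gamma(\theta)\ge cR^2$. The corresponding differences of summands are bounded by one and have variance at most $CR$. By Bernstein's inequality, $\theta$ is selected with probability at most $\exp(-cnR^3)\le\exp(-cnbR^2)$. Thus (A.2) provides a constant $J$ such that
$$P(\|\tilde\theta-\theta_0\|>R)\le C\exp(-cnbR^2),\qquad R\ge J(b+\eta).\tag{A.3}$$
Set $K=2J$.

**Analysis of Step 2.** In the adaptive case, $n_v=nb^3>k\ge2$. Given $\tilde\theta$, the number of requested validations is binomial with mean at most $Cbn_u$. If $n_u=1$, the budget cannot be exceeded. Otherwise $n_u\le2c_0nb^2$, and the mean is at most $n_v/2$ for small $c_0$. The budget is then exceeded with probability at most $\exp(-cnb^3)$. In what follows, we define (5) and $\widehat\alpha$ from the underlying responses whether or not this happens.

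**Analysis of Step 3.** We may assume $\eta\le1/(2L^2)$, since otherwise the proposition follows from the boundedness of $\Theta$. Condition on a value of $\tilde\theta$ with $\|\tilde\theta-\theta_0\|\le Kb$. Then $\alpha_0\in\mathcal A_K$, and every vector has the decomposition
$$v=v_\parallel\theta_0+w(v),\qquad w(v)=v_\perp+v_\parallel(\tilde\theta-\theta_0),\qquad\|w(v)\|\le(1+K)\|v\|_b .\tag{A.4}$$
For $\alpha\in\mathcal A_K$, put $\Delta=\alpha-\alpha_0$ and $R=\|\Delta\|_b$. We have
$$\|\alpha\|_b\le Cb,\qquad\|\theta(\alpha)-\theta_0\|\le CR .\tag{A.5}$$
The first bound follows from $\|\tilde\theta\|_b=b$ and $\|\cdot\|_b\le\|\cdot\|$. For the second, if $R\le b/L$, then $|\Delta_\parallel|\le\|\beta_0\|$, so (A.4) and (A.1) apply. If $R>b/L$, use $\|\theta(\alpha)-\theta_0\|\le2Kb$.

Let $Q=E\widehat Q$ and $D_\alpha=M(X^{\mathrm T}\alpha)-M(X^{\mathrm T}\alpha_0)-m(X^{\mathrm T}\alpha_0)X^{\mathrm T}\Delta$. By (3),
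$$Q(\alpha)-Q(\alpha_0)=E(BWD_\alpha)-E[BW\{Y-\mu(Z)\}X^{\mathrm T}\Delta].$$
Equation (2) gives $1/(2L)\le E(W\mid Z)\le2$ and $|E[W\{Y-\mu(Z)\}\mid Z]|\le L\eta$. Also $0\le D_\alpha\le C(X^{\mathrm T}\Delta)^2$.

By Lemma 1(a), (A.5) and the Cauchy–Schwarz inequality, for a large constant $C_1$ the event $\{|X^{\mathrm T}\alpha|\vee|X^{\mathrm T}\alpha_0|>C_1\}$ contributes at most half of $E\{B(X^{\mathrm T}\Delta)^2\}$. Off this event, $D_\alpha\ge c(X^{\mathrm T}\Delta)^2$. Consequently,
$$b(cR^2-C\eta R)\le Q(\alpha)-Q(\alpha_0)\le Cb(R^2+\eta R).\tag{A.6}$$

Choose a net point $\alpha'$ with $\|\alpha'-\alpha_0\|_b\le r$. For $R\ge C(r+\eta)$, (A.6) gives $Q(\alpha)-Q(\alpha')\ge cbR^2$. Consider the two averages in $\widehat Q(\alpha)-\widehat Q(\alpha')$, and note that
$$|M(t)-M(t')|\le C(|t|+|t'|)|t-t'| .$$
By Lemma 1(a) and (A.5), their summands have $j$th absolute moments at most $j!\,b(CbR)^j$ and $j!\,b(CR)^j$, respectively, for $j\ge2$. Bernstein's inequality bounds the probabilities of deviations of size $cbR^2$ by
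$$2\exp\Big(-\frac{c\,n_uR^2}{b+R}\Big)\qquad\text{and}\qquad2\exp\Big(-\frac{c\,nbR^2}{1+R}\Big).$$
Since $R\le Cb$ and $n_u\ge c_0nb^2$, both are at most $2\exp(-cnbR^2)$. A union bound and (A.2) yield
$$P(\|\widehat\alpha-\alpha_0\|_b>R\mid\tilde\theta)\le C\exp(-cnbR^2),\qquad R\ge C(r+\eta).\tag{A.7}$$

**Conclusion.** Let $R\ge C(r+\eta)$, with $C\ge2K$ large. We always have $\|\widehat\theta-\tilde\theta\|\le Kb$, so (A.3) applied at $R/2$ proves the claim when $R\ge2Kb$.

If $R<2Kb$, then $r<b$ and $\eta<b$. The probability that $\|\tilde\theta-\theta_0\|>Kb$ or that the budget is exceeded is at most $C\exp(-cnb^3)\le C\exp(-cnbR^2)$. Outside these events, (A.5) and (A.7) apply. ∎

For Theorem 1, there are at most $(ep/s)^s=e^k$ supports in all. Integrating the tail in Proposition 1 gives the upper bound.

For Theorem 2(i), each coordinate in the symmetric difference of two supports contributes at least $\tau^2$ to the squared distance. At most $(p+1)^{R^2/\tau^2}$ supports therefore occur within distance $R$ of the truth. Since $\log(p+1)\le k=nbr^2$, Proposition 1 applies when $\tau\ge Cr$. It gives
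$$P(\widehat S\ne S)\le P(\|\widehat\theta-\theta_0\|>\tau/2)\le C\exp(-ck\tau^2/r^2).$$
This proves Theorem 2(i) and Theorem 3(i). ∎

### Appendix B. Lower bounds in Theorems 1 and 2

We use the following case of Tsybakov (2009, Theorem 2.5). If $J\ge2$ and $\mathrm{KL}(P_j,P_0)\le(\log J)/100$ for $1\le j\le J$, then every test among $P_0,\dots,P_J$ has maximal error probability at least $1/3$.

There are $J\ge\max(2,e^{ck})$ unit vectors orthogonal to $e_1$, each with at most $s-1$ nonzero entries, at mutual distances at least $1/2$. Here $k=s\log(ep/s)$. This follows from the sparse Varshamov–Gilbert bound if $p-1\ge4(s-1)$, and from the ordinary bound on $\{\pm1\}^{s-1}$ otherwise (Massart, 2007, Lemmas 4.10 and 4.7).

**A divergence bound.** Consider two laws with $\Sigma=I$ whose error probabilities lie in $[c,1-c]$ and whose functions $\mu^*$ agree outside a set $A$. Let $\mathcal K(z)$ be the divergence between their conditional laws of $(Y,Y^*)$ given $Z=z$. The functions $\log G$ and $\log(1-G)$ have bounded second derivatives. Hence $\mathcal K(z)$ is at most $C$ times the sum of the squared differences in the linear predictor and in the two error probabilities.

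Given the main study, the responses are independent. Since $\mu^*\in[c,1-c]$, the divergence for $Y$ given $(Y^*,Z)$ is at most $C\mathcal K(Z)$. The validation rule is the same under both laws and contributes no divergence. The chain rule therefore gives, for all the observed data,
$$\mathrm{KL}\le CnE\{\mathcal K(Z)1_A(Z)\}+CE\sum_{i\in\mathcal V}\mathcal K(Z_i)1_{A^c}(Z_i).\tag{B.1}$$

**The alternatives.** Under $P_0$, take $\beta_0^*=g(\pi)$, $\beta=e_1$ and $\rho\equiv1/2$ in (1). For a unit vector $v\perp e_1$ and $0<\varepsilon\le b$, let $P_v$ have the same intercept and slope $e_1+\varepsilon v$. Put $T=e_1^{\mathrm T}Z$ and $V=v^{\mathrm T}Z$, which are independent standard normal variables. Define
$$A=\{|m(T)|\le3b|V|\sup m'\},\qquad
\rho_v=\begin{cases}1/2&\text{on }A,\\ m(T)/\{2m(T+\varepsilon V)\}&\text{on }A^c.\end{cases}$$
On $A^c$,
$$\Big|\frac{m(T+\varepsilon V)}{m(T)}-1\Big|\le\frac{\varepsilon|V|\sup m'}{|m(T)|}\le\frac{\varepsilon}{3b}\le\frac13 .$$
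Thus $\rho_v\in[3/8,3/4]$, and using $\rho_v$ in (1) defines $P_v\in\mathcal P_\pi$. On $A^c$, its surrogate mean $\pi+\rho_vm(T+\varepsilon V)$ equals that of $P_0$. Moreover,
$$\mathcal K\le C\varepsilon^2V^2\ \text{ on }A,\qquad \mathcal K\le C\varepsilon^2V^2/m(T)^2\le C\varepsilon^2/b^2\ \text{ on }A^c .$$

For every $x>0$ we have $P\{|m(T)|\le x\}\le Cx$, and hence $E\{m(T)^{-2};|m(T)|>x\}\le C/x$. Conditioning on $V$ gives
$$E(\mathcal K1_A)\le C\varepsilon^2b,\qquad E(\mathcal K1_{A^c})\le C\varepsilon^2/b .$$
In the last term of (B.1), use this expectation bound for random validation and the pointwise bound for adaptive validation. Since $n_v\le nb^d$,
$$\mathrm{KL}(P_v,P_0)\le C\varepsilon^2(nb+n_v/b^{d-1})\le Cnb\,\varepsilon^2 .$$

Take $\varepsilon=cr(k)$ with $c$ small, and let $v$ range over the packing. The divergences are at most $(\log J)/100$, and the directions, including $e_1$, are separated by at least $\varepsilon/(2\sqrt2)$. This completes the proof of Theorem 1.

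For Theorem 2(ii), compute $b$ and $r$ with $k=\log p$, and take $v=e_2,\dots,e_p$ and $\varepsilon=cr(\log p)$. These laws and $P_0$ have distinct supports, and they belong to $\mathcal P_\pi(\tau)$ whenever $\tau\le\varepsilon/\sqrt2$. The same testing bound applies. ∎

For the claim about $\|\beta\|$ in Section 5, compare $P_0$ with the law having slope $(1+\varepsilon)e_1$ and $\rho=m(T)/[2m\{(1+\varepsilon)T\}]$. Since $m'$ decays at least exponentially, $\rho=1/2+O(\varepsilon)$ uniformly. The surrogate means coincide, so (B.1) gives $\mathrm{KL}\le Cn_v\varepsilon^2$ under random validation. The two-point bound with $\varepsilon=cn_v^{-1/2}$ proves the claim.

### Appendix C. Proof of Theorem 3(ii)

The assumptions imply $nb^3\to\infty$, $r=o(b)$ and $r^2=o\{(nb)^{-1/2}\}$. By (A.3), it suffices to argue conditionally along any sequence of values $\tilde\theta$ with $\|\tilde\theta-\theta_0\|\le Kb$. By Appendix A, the conditional probability that the budget is respected and $\widehat S=S$ tends to one. Also $\|\widehat\alpha-\alpha_0\|_b=O_p(r)$.

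Work on the subspace spanned by the intercept and $S$, whose dimension is bounded. Choose coordinates there in which $\|\cdot\|_b$ is the Euclidean norm, written $|\cdot|$, and transform $X$ dually. This changes neither the Newton step nor $\widehat\sigma_u$. Given $B=1$, Lemma 1(a) shows that $X$ has bounded moments of each order and a second moment matrix $\asymp I$. By (A.5), $|\alpha_0|\le Cb$.

**The score.** Write $\psi_i=\psi_i(\alpha_0)$ and $\Psi=\sum_i\psi_i$. The summands are independent, and $E\Psi=0$ by (3). For $j=2,4$, we have $E|\psi_i|^j\le Cbn^{-j}$ if $i\notin\mathcal U$, and $E|\psi_i|^j\le Cb(nb)^{-j}$ if $i\in\mathcal U$. Hence
$$\sum_iE|\psi_i|^2\le\frac{Cb}n,\qquad\sum_iE|\psi_i|^4\le\frac C{n^3b}=o\Big(\frac{b^2}{n^2}\Big),\qquad\sum_i|E\psi_i|^2\le\frac{Cb^2}n .$$
The last bound uses the Cauchy–Schwarz inequality and $P(B=1)\le Cb$.

Since $|Y^*-\pi|\ge1/L$ and $n_u=o(n)$, the terms outside $\mathcal U$ give $\sum_iE\psi_i\psi_i^{\mathrm T}\succeq c(b/n)I$. Thus $\Omega=\operatorname{var}(\Psi)\asymp(b/n)I$, and Lyapunov's theorem shows that $\Omega^{-1/2}\Psi$ is asymptotically standard normal. Chebyshev's inequality gives $\sum_i\psi_i\psi_i^{\mathrm T}=\Omega+o_p(b/n)$. The same holds at $\widehat\alpha$, because
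$$\sum_i|\psi_i(\widehat\alpha)-\psi_i|^2=O_p(r^2b/n_u)=o_p(b/n).$$

**The Newton step.** The truncation used for (A.6) gives $H=E\widehat H(\alpha_0)\asymp bI$. Since $n_ub\to\infty$, we have $\widehat H(\alpha_0)=H+o_p(b)$. The map $\widehat H$ has Lipschitz constant at most $Cn_u^{-1}\sum_{i\in\mathcal U}B_i|X_i|^3=O_p(b)$. Taylor's formula now gives
$$\check\alpha-\alpha_0=\widehat H(\widehat\alpha)^{-1}\Psi+O_p(r^2)=H^{-1}\Psi+o_p\{(nb)^{-1/2}\}.$$

**The contrast.** The function $f$ is homogeneous of degree zero, so $Df(\alpha)\alpha=0$. By (A.4), $Df(\alpha_0)v=Df(\alpha_0)w(v)=O(\|v\|_b)$. Since $\|\cdot\|_b\le\|\cdot\|$, the norm of $Df(\alpha_0)$ dual to $\|\cdot\|_b$ is at least $\{1-(u^{\mathrm T}\phi_0)^2\}^{1/2}/\|\beta_0\|$. It is therefore bounded away from zero and infinity.

Let $\Delta=\alpha-\alpha_0$ satisfy $\|\Delta\|_b=o(b)$, so that $\|\Delta\|=o(1)$. Applying $Df(\alpha)$ to $\alpha=(\|\beta_0\|+\Delta_\parallel)\theta_0+w(\Delta)$ gives $Df(\alpha)\theta_0=o(b)$. Since $|v_\parallel|\le\|v\|_b/b$, we obtain, uniformly in $v$,
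$$Df(\alpha)v=Df(\alpha)w(v)+v_\parallel Df(\alpha)\theta_0=Df(\alpha_0)v+o(\|v\|_b).$$
Both $\widehat\alpha$ and $\check\alpha$ are within $o_p(b)$ of $\alpha_0$ in $\|\cdot\|_b$. It follows that
$$u^{\mathrm T}(\check\phi-\phi_0)=Df(\alpha_0)H^{-1}\Psi+o_p\{(nb)^{-1/2}\}.$$
The leading term has variance $\sigma_u^2$ of exact order $(nb)^{-1}$. The approximations above for $Df(\widehat\alpha)$, $\widehat H(\widehat\alpha)$ and $\Omega$ give $\widehat\sigma_u^2/\sigma_u^2\to1$ in probability. Slutsky's theorem completes the proof. ∎

### Appendix D. Proof of Theorem 4

**Part (i), upper bound.** The bound is trivial if $k>n/2$. Otherwise, hold out $\lfloor n_v/2\rfloor$ validated subjects. On the rest, compute the estimator $\widehat\phi_{\pi'}$ of Theorem 1 for each $\pi'$ in a grid of $[1/L,1-1/L]$ with mesh $n_v^{-1/2}$.

Under a law in $\mathcal P_\pi$, the function $\zeta$ formed with $\pi'$ is $(1-\rho)(\pi-\pi')$. By Theorem 1, the nearest grid point gives expected error at most $C(r+n_v^{-1/2})$.

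Form the candidates $\bar\beta=(a,t\widehat\phi_{\pi'}^{\mathrm T})^{\mathrm T}$, with $a\in[-L,L]$ and $t\in[1/L,L]$ on grids of the same mesh. There are at most $Cn_v^{3/2}$ candidates. Their least distance $R_0$ from the true intercept and slope vector $\bar\beta_0$ satisfies $ER_0\le C(r+n_v^{-1/2})$. Select the candidate that minimizes the held-out average of
$$\int_0^{X^{\mathrm T}\bar\beta}G(x)\,dx-YX^{\mathrm T}\bar\beta .$$

By the truncation used for (A.6), the excess mean of this loss is $\asymp\|\bar\beta-\bar\beta_0\|^2$. The losses of two candidates differ by at most $|X^{\mathrm T}(\bar\beta-\bar\beta')|$, which is sub-Gaussian. Given the candidates, one at distance $R\ge CR_0$ is therefore selected with probability at most $2\exp(-cn_vR^2)$.

A union bound and integration give expected error at most $C[ER_0+\{(\log n_v)/n_v\}^{1/2}]$. Normalizing the slope changes only the constant.

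**Part (i), lower bound.** The term $r(k)$ follows from Theorem 1. For the other term, let $t=cn_v^{-1/2}$ with $c$ small, $\ell=4\{\log(2n)\}^{1/2}$ and $\Sigma=I$. We construct laws in $\mathcal P_{1/2}$ and $\mathcal P_{1/2+t}$ with respective means
$$\mu_1(z)=G(z_1),\qquad\mu_2(z)=G(z_1+tz_2/\ell-t).$$
Their directions differ by at least $ct/\ell$. Let $\mathcal E=\{|z_2|\le\ell/2\}$, and choose their functions $\rho_1,\rho_2$ as follows.

* On $\mathcal E\cap\{|z_1|\le1\}$, the function $q=(\mu_1-\mu_2)/t$ lies in $[c,0.6]$. Set $\rho_1=\rho_2=1/(1+q)$.
* On $\mathcal E\cap\{|z_1|>1\}$, set $\rho_1=1/2$ and $\rho_2=\{(\mu_1-1/2)/2-t\}/(\mu_2-1/2-t)$. Then $\rho_2=1/2+O(t)$.
* Off $\mathcal E$, set $\rho_1=\rho_2=1/2$.

Both functions lie in $[1/4,1-c]$. Substitution in $\mu^*=\pi+\rho(\mu-\pi)$ shows that the surrogate means agree on $\mathcal E$. There we also have $\mathcal K\le Ct^2$.

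All $n$ covariate vectors lie in $\mathcal E$ with probability at least $1-1/(2n)\ge3/4$. Conditional on this event, the argument for (B.1) gives divergence at most $Cn_vt^2$. By Pinsker's inequality, the total variation distance between the two experiments is at most $1/2$. The two-point bound yields risk at least $ct/\ell\ge c(n_v\log n)^{-1/2}$.

**Part (ii).** For the upper bounds, validate at random. Apply Theorem 1 to the $n_v$ validated subjects alone, with $Y$ serving as its own surrogate. Then $b=1$ and $r=(k/n_v)^{1/2}$.

For the lower bounds, use the regression functions and packing of Appendix B, with $\varepsilon\le1$, but set
$$\gamma_{01}=1/2-\mu/4,\qquad\gamma_{10}=1/4+\mu/4 .$$
Every such law has $\rho=1/4$ and $\mu^*\equiv1/2$, and $\mathcal K\le C\varepsilon^2V^2$. Thus (B.1) gives $\mathrm{KL}\le C\varepsilon^2E\sum_{i\in\mathcal V}V_i^2$.

Under random validation, this expectation is $n_v$. Under any adaptive rule, taking $x=4\log(en/n_v)$ bounds it by
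$$n_vx+nE(V^2-x)_+\le Cn_v\log(en/n_v).$$
Take $\varepsilon^2=ck/n_v$ in the first case and $\varepsilon^2=ck/\{n_v\log(en/n_v)\}$ in the second, and apply the testing bound of Appendix B. ∎
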